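# Exact Sampling of Colorings Down to the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two algorithms whose output is an exactly uniform proper $k$-coloring of a graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. The first works whenever $k\ge\Delta$ and a coloring exists, and more generally when each vertex has a list at least as long as its degree. Its running time has polynomial mean and a geometric tail, with a polynomial whose degree does not depend on $\Delta$. Huber proved a guarantee of this form for $k>\Delta(\Delta+2)$, and the condition $k\ge\Delta$ is best possible unless NP = RP. The second algorithm takes expected time $(n+m)(\ln n)^{O_\delta(1)}$ whenever $k\ge(1+\delta)\Delta$, with no restriction on the degree. For $k$ this close to $\Delta$, earlier exact samplers need at least quadratically many Markov chain steps and occasionally run for exponential time.

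## 1 Introduction

A rapidly mixing Markov chain gives samples that are close to its stationary distribution. An *exact* sampler must have no error at all, although its running time $T$ may be random. We study exact samplers for the uniform distribution on the proper $k$-colorings of a graph $G=(V,E)$. They are compared by the number of colors they need, the mean of $T$, and the tail of $T$.

Huber [16] combined coupling from the past (CFTP) [25] with a bounding chain. For $k>\Delta(\Delta+2)$ his algorithm takes $O\big(\frac{k-\Delta}{k-\Delta(\Delta+2)}n\ln n\big)$ expected steps, with a geometric tail. Better bounding chains brought the requirement down to $k>3\Delta$ [4], then $(8/3+o(1))\Delta$ [27], and then $(2.5+o(1))\Delta$, which is a barrier for that method [9]. Linear time is known when $k$ is a larger multiple of $\Delta$ [3], and under spatial mixing on graphs of subexponential growth [1, 11]. Deterministic approximate counting [8] and the reduction of [17] give a geometric tail for $k\ge1.809\Delta$ and large fixed $\Delta$, with an exponent that depends on $\Delta$.

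Approximate sampling has recently gone much further. Boban et al. [5] proved $O(n\ln n)$ mixing of the Glauber dynamics for $k\ge(1+\delta)\Delta$ and large $\Delta$. Mizgerd [21] proved polynomial mixing for $k\ge\Delta+2$, and reports an independent proof by Shao and Shi. The reduction of Göbel, Liu, Manurangsi and Pappik [14] then gives an exact sampler for $k\ge\Delta+2$ with $n^2\Delta^{O(1)}$ expected steps. That reduction runs the chain until its error is exponentially small, and on a rare event performs an exponentially long computation. It therefore keeps neither the nearly linear mean nor the geometric tail of Huber's theorem.

Our first algorithm recovers the tail. Let $d(v)$ be the degree of $v$. Given lists $L(v)$, an *$L$-coloring* is a proper coloring in which each $v$ has a color from $L(v)$. Put $N=n+\sum_v|L(v)|$.

**Theorem 1** *Suppose that $|L(v)|\ge d(v)$ for every $v$ and that $G$ has an $L$-coloring. Our first algorithm returns an exactly uniform $L$-coloring, and for an absolute constant $C$,*
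$$P(T>tN^C)\le(1/4)^t\qquad\text{for all }t\ge1 .$$
*In particular, this holds for the $k$-colorings of every $k$-colorable graph with $k\ge\Delta$.*

For $3\le k<\Delta$, even approximate sampling is impossible in polynomial time unless NP = RP. This was shown in [12] for even $k$, and in general by Galanis, Guo, He, Štefankovič and Vigoda (see [5]). So the range of $k$ in Theorem 1 cannot be enlarged.

Our second algorithm recovers the nearly linear mean.

**Theorem 2** *For each $\delta>0$ there is a constant $C_\delta$ with the following property. If $k\ge(1+\delta)\Delta$ and $n\ge3$, our second algorithm returns an exactly uniform $k$-coloring, and*
$$E[T]\le C_\delta\,(n+m)(\ln n)^{C_\delta}.$$

Here $\Delta$ may be a small constant or may grow with $n$. We have not optimized either exponent, and Theorem 2 bounds only the mean. Bounding chains remain faster where they apply.

Section 2 describes the model. Section 3 shows how to run CFTP when only a mixing bound is available. Section 4 supplies that bound, and Section 5 proves Theorem 1. Section 6 proves Theorem 2, using the first algorithm as a subroutine that is rarely called. Apart from textbook facts, we use two results without proof: Mizgerd's three-color inequality and Rubin's block lemma. Both are stated where they are needed.

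## 2 The Model

As in Huber's second algorithm [16], we allow an extra color, white, which may appear at both ends of an edge. A *partial coloring* is an $L$-coloring of an induced subgraph, with the other vertices white. For $0<\lambda\le1$, let $\mu_\lambda$ give each partial coloring probability proportional to $\lambda^{j}$, where $j$ is its number of white vertices. Conditioned on $j=0$, this is the uniform distribution $\mu$ on $L$-colorings.

A color is *available* at $v$ if it lies in $L(v)$ and no neighbor of $v$ has it. Time is counted in word operations, and drawing a uniform integer from a word-sized range is one operation.

## 3 Coupling From the Past

### 3.1 Tails and Coins.

Call a procedure *tame* if $E[e^{T/\tau}]\le e$ on every valid input, where $\tau$ is a polynomial in the input size. Markov's inequality then gives $P(T>3t\tau)\le4^{-t}$ for $t\ge1$.

**Lemma 1** *Suppose a procedure calls tame subroutines on inputs of polynomial size, and is tame when each call is charged one unit. Then it is tame.*

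**Proof.** Let $J$ be the time with unit charges, and let $T_i$ be the true cost of the $i$th operation. Choose polynomials $a,b\ge1$ with $E[e^{J/a}]\le e$ and $E[e^{T_i/b}\mid\text{past}]\le e$. By Jensen's inequality, $\exp\big(\sum_{i\le j}T_i/(ab)-j/a\big)$ is a supermartingale. Stopping it at $J$ and applying Cauchy–Schwarz,
$$E[e^{T/(2ab)}]\le E[e^{T/(ab)-J/a}]^{1/2}\,E[e^{J/a}]^{1/2}\le e^{1/2}.\qquad\square$$

We only nest this lemma a bounded number of times.

A *coin for $p$* is a procedure that returns heads with probability exactly $p$. The value of $p$ need not be known. Given coins for $p$ and $q$, we can *race* them: repeatedly flip one of the two, chosen at random, until a head appears. The second coin wins with probability $q/(p+q)$, after a geometric number of flips with mean $2/(p+q)$ (see [15]).

We also need to divide. Nacu and Peres [23] showed that analytic functions of a coin can be simulated with exponential tails. The next lemma gives an explicit construction with the bounds we need.

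**Lemma 2** *Given coins for $p>0$ and $q\le p/2$, there is a coin for $q/(3p)$ whose number of operations and flips has an exponential tail at scale $O(1/p)$.*

**Proof.** Racing gives a coin for $u=q/(p+q)\le1/3$. Run a walk from $0$ that steps up with probability $u$ and down otherwise, until it reaches $-1$. If it made $J$ upward steps, return heads with probability $J/(J+2)$.

Let $c_j$ be the Catalan numbers and put $z=u(1-u)$. Then $P(J=j)=(1-u)c_jz^j\le(8/9)^j$. The computation in Lemma 1 now gives the tail bound.

Since $\sum_jc_jz^j=(1-u)^{-1}$, the Catalan recurrence gives $\sum_jc_{j+1}z^j=(1-u)^{-2}$. Also $c_{j+1}/c_j=1+3j/(j+2)$. Hence
$$1+3P(\text{heads})=E[c_{J+1}/c_J]=\frac1{1-u}=1+\frac qp.\qquad\square$$

### 3.2 Ladders.

The next lemma uses the multigamma form of CFTP [22]. The idea of implementing it by coin flips at a single distinguished state is due to Lee, Doucet and Łatuszyński [19].

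**Lemma 3** *Let $\pi$ be a distribution on a disjoint union of finite levels $X_0,\dots,X_h$, where $h\ge1$. Let $0<\beta\le1$, and suppose $t=\lceil2h/\beta\rceil$ is polynomially bounded. Suppose there are tame procedures for:*

1. *sampling from $\pi(\cdot\mid X_0)$;*
2. *a step of a $\pi$-reversible chain $U$ that changes the level by at most one, and whose stationary flow from $X_i$ to $X_{i-1}$ is at least $\beta$ for each $i\ge1$;*
3. *a step of a chain $P$ that preserves $\pi$ and the level, with $P(x,y)\ge(1-\frac1{2t})\pi(y\mid X_i)$ for all $x,y\in X_i$.*

*Then there is a tame exact sampler for $\pi$.*

**Proof.** Merge $X_0$ into one state $o$, and use the first procedure whenever an actual element of $X_0$ is needed.

Suppose first that $P$ resampled the current level exactly. Under $PU$ the level would then be a birth and death chain. Its expected time to go from $i$ to $i-1$ is the mass of the levels $i,\dots,h$ divided by the flow, so it is at most $1/\beta$. From any start it would therefore visit $o$ within $t$ steps with probability at least $1/2$. For the actual $P$, this probability is at least $\frac12(1-\frac1{2t})^t\ge\frac14$.

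Let $R$ run $PU$ for a number of steps that is uniform on $\{0,\dots,t\}$. Then $\pi R=\pi$, and $R(x,o)\ge6\gamma$ for all $x$, where $\gamma=1/(24(t+1))$. Write
$$R(x,\cdot)=\gamma\delta_o+(1-\gamma)R'(x,\cdot).$$
Lemma 2 with $q=3\gamma$ gives a coin for $\gamma/R(x,o)$. To take a step of $R'$, draw $y$ from $R(x,\cdot)$, and start again if $y=o$ and this coin shows heads.

Iterating $\pi=\gamma\delta_o+(1-\gamma)\pi R'$ gives
$$\pi=\sum_{j\ge0}\gamma(1-\gamma)^j\,\delta_oR'^{\,j}.$$
So we draw $j$ from this geometric law and take $j$ steps of $R'$ from $o$. In CFTP terms, $j$ is the time since all trajectories last coalesced at $o$. Lemma 1 shows that the procedure is tame. $\square$

## 4 The Tree Chain for Partial Colorings

We extend the tree dynamics of Mizgerd [21], and his reduction to three colors, to lists and a white color of weight $\lambda$. Regard white at $v$ as a private color $\circ_v$, and call the other colors *ordinary*. Inner products and expectations are taken under $\mu_\lambda$. Fix a function $f$ on partial colorings. For each pair $\alpha$ of colors we define an operator $D_\alpha$ and a form $Q_\alpha$.

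**Two ordinary colors.** A component of the subgraph colored from $\alpha$ is *movable* if it is a tree and all its vertices have both colors of $\alpha$ in their lists. Condition on everything except which of its two colorings each movable component has. These choices are independent uniform signs, so $f=\sum_S\hat f(S)\chi_S$, where $\chi_S$ is the product of the signs of the components in $S$.

For $S\neq\emptyset$ let $C_S$ be a smallest member of $S$, with ties broken by a fixed order on vertex sets. The operator $D_\alpha$ multiplies $\chi_S$ by $1/|C_S|$ and sends $\chi_\emptyset$ to $0$. For a quantity $\kappa(C)$, which may also depend on the colors outside $\alpha$, put
$$Q_\alpha[\kappa]=E\sum_{S\ne\emptyset}\frac{\kappa(C_S)}{|C_S|^2}\hat f(S)^2 .$$
The operator $I-D_\alpha$ is a Markov step. Draw $K\in\{1,\dots,n\}$ with $P(K\ge j)=1/j$, and resample the signs of all movable components of size at most $K$.

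**One white color.** For $\alpha=\{a,\circ_v\}$, the step $I-D_\alpha$ changes $v$ from $a$ to white with probability $\lambda/2$. If $v$ is white and $a$ is available, it changes $v$ to $a$ with probability $1/2$. Here $C=\{v\}$. Writing $\sigma^v$ for $\sigma$ with $v$ whitened, put
$$Q_\alpha[\kappa]=\tfrac\lambda2\,E\big[\mathbf 1\{\sigma_v=a\}\,\kappa\,(f(\sigma)-f(\sigma^v))^2\big].$$

For two white colors, $D_\alpha$ and $Q_\alpha$ are zero. Each $D_\alpha$ is self-adjoint with spectrum in $[0,1]$, and
$$\langle f,D_\alpha f\rangle=Q_\alpha[\,|C|\,],\qquad\|D_\alpha f\|^2=Q_\alpha[\kappa_\alpha],$$
where $\kappa_\alpha=1$ for an ordinary pair and $\kappa_\alpha=(1+\lambda)/2$ otherwise. Let $D=\sum_\alpha D_\alpha$.

**Lemma 4** *(Mizgerd [21, Lemma 2.2]) Take the uniform distribution on the proper 3-colorings of a 3-colorable graph in which some vertices are marked. Call a two-color component movable if it is a tree with no marked vertex, and define $D_\alpha$ and $Q_\alpha$ as for ordinary pairs. If $\partial C$ is the set of edges leaving $C$, then for every $f$,*
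$$\Big\|\sum_\alpha D_\alpha f\Big\|^2\ge\sum_\alpha Q_\alpha\Big[\frac{|C|+2-|\partial C|}2\Big].$$

The statement in [21] also expands $f$ in the signs of the immovable components. Parseval's identity in those signs gives the form above.

**Theorem 3** *If $|L(v)|+\lambda-d(v)\ge s>0$ for all $v$, then $\mathrm{Var}(f)\le\frac2s\langle f,Df\rangle$ for every $f$.*

**Proof.** Let $n_c(v)$ be the number of neighbors of $v$ with color $c$. Let $\omega_v(c)$ be $1$ for $c\in L(v)$, $\lambda$ for $c=\circ_v$, and $0$ otherwise. We claim that every triple $\Gamma$ of colors satisfies
$$\sum_{\substack{\alpha,\alpha'\subset\Gamma\\ \alpha\ne\alpha'}}\langle D_\alpha f,D_{\alpha'}f\rangle\ \ge\ \frac12\sum_{\alpha\subset\Gamma}Q_\alpha\Big[\sum_{v\in C}\big(\omega_v(c)-n_c(v)\big)\Big],\tag{1}$$
where $c$ denotes the color in $\Gamma\setminus\alpha$. To prove this, condition on the set of vertices colored from $\Gamma$ and on all other colors.

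*No white color in $\Gamma$.* Add a marked triangle with one vertex for each color in $\Gamma$, and join $v$ to the vertex for $c$ whenever $c\notin L(v)$. Our colorings are those in which each triangle vertex has its own color. Extend $f$ by zero to the other colorings. No move changes the triangle, and the two meanings of movable agree. Moreover
$$|\partial C|=\sum_{v\in C}\big(n_c(v)+1-\omega_v(c)\big).$$
Subtracting $\sum_\alpha Q_\alpha[1]$ from both sides of Lemma 4 gives (1).

*The case $\Gamma=\{a,b,\circ_v\}$.* For $\lambda=1$, the color $\circ_v$ behaves as an ordinary color that belongs only to the list of $v$, so the previous case applies. For general $\lambda$, use the unnormalized weights $\lambda$ when $v$ is white and $1$ otherwise. Every term of (1) is then exactly $\lambda$ times its value at $\lambda=1$:

- In a product of $D_{\{a,b\}}f$ with $D_{\{a,\circ_v\}}f$ or $D_{\{b,\circ_v\}}f$, the factor comes from the weight if $v$ is white, and from the transition probability otherwise.
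- The product of $D_{\{a,\circ_v\}}f$ and $D_{\{b,\circ_v\}}f$ vanishes unless $v$ is white.
- In $Q_{\{a,b\}}$, the $\omega$ term equals $\lambda$ and occurs only when $v$ is not white. The $n_c$ terms occur only when $v$ is white.
- The other two forms contain the factor $\lambda$ by definition.

*The case $\Gamma=\{a,\circ_u,\circ_v\}$.* If $u$ and $v$ are not adjacent, the two nonzero operators commute. The left side of (1) is then nonnegative and the right side is zero. If they are adjacent, the left side receives a contribution only from states $\sigma$ in which both are white and $a$ is available at both. Let $x$ and $y$ be the changes in $f$ when $a$ is given to $u$ and to $v$ respectively. Such a state contributes $\mu_\lambda(\sigma)xy/2$ on the left and $-\mu_\lambda(\sigma)(x^2+y^2)/4$ on the right. All other terms on the right are nonpositive.

For three white colors both sides vanish. This proves (1).

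Operators of disjoint pairs commute and are positive semidefinite, so their cross terms in $\|Df\|^2$ are nonnegative. Summing (1) over all triples gives
$$\|Df\|^2\ge\sum_\alpha Q_\alpha\Big[\kappa_\alpha+\frac12\sum_{v\in C}\sum_{c\notin\alpha}\big(\omega_v(c)-n_c(v)\big)\Big]=\sum_\alpha Q_\alpha\Big[\frac12\sum_{v\in C}\big(|L(v)|+\lambda-d(v)\big)\Big].$$
For an ordinary pair, the equality holds because the degrees inside the tree $C$ sum to $2|C|-2$. For $\{a,\circ_v\}$, it holds because the omitted weights sum to $1+\lambda$ and no neighbor of $v$ has color $a$.

Thus $\|Df\|^2\ge\frac s2\langle f,Df\rangle$, so each nonzero eigenvalue of $D$ is at least $s/2$. Every state can be whitened one vertex at a time, so the kernel of $D$ consists of the constants. $\square$

The *tree chain* picks a pair $\alpha$ uniformly and applies $I-D_\alpha$. If $|L(v)|\ge d(v)$ for all $v$, it has nonnegative spectrum and spectral gap at least $\lambda/(2N^2)$. Each state has stationary probability at least $(\lambda/N)^n$. Hence after $j$ steps from any start, the probability of each state has relative error at most
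$$(N/\lambda)^n\exp\big(-j\lambda/(2N^2)\big).\tag{2}$$

## 5 Running Time of the First Algorithm

### 5.1 White Vertices Are Rare.

We move a white vertex through the graph until it can be colored, as in the local proof of Brooks' theorem in [24]. We use Rubin's block lemma [10]: *a 2-connected graph that is neither complete nor an odd cycle contains an even cycle with at most one chord.*

**Lemma 5** *Let $G$ be connected and satisfy the hypotheses of Theorem 1. If $\lambda=1/(4n^4)$, a sample from $\mu_\lambda$ has no white vertex with probability at least $1/2$.*

**Proof.** Call a white vertex $v$ *stuck* if it has no available color. Its neighbors then carry the colors of $L(v)$, each exactly once, and none of them is white. So for any neighbor $u$ we may *slide*: give $v$ the color of $u$ and whiten $u$. A slide along a known edge can be undone.

Fix a family of cycles as follows. If some block of $G$ is neither complete nor an odd cycle, take one cycle given by Rubin's lemma. Otherwise take all blocks that are odd cycles. For each vertex $v$, fix the following walks:

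- a shortest path from $v$ to each vertex;
- for each cycle in the family, a shortest path from $v$ to the cycle followed by $\ell-1$ laps, where $\ell$ is the length of the cycle.

These are at most $2n$ walks, each with fewer than $n^2$ steps. We claim that if $v$ is white, sliding along one of them leads to a white vertex that is not stuck.

Suppose not. Then $v$ is the only white vertex, since otherwise we could slide until we were next to another.

Consider the laps around a cycle $v_0,\dots,v_{\ell-1}$, starting at $v_0$. Let $c_1,\dots,c_{\ell-1}$ be the colors of the other cycle vertices at the start, with indices read modulo $\ell-1$. After $t$ slides the white vertex is $v_{t\bmod\ell}$, and its two cycle neighbors have colors $c_t$ and $c_{t+1}$. Choose a cycle vertex that lies on no chord. Its neighbors off the cycle never change color, so at every visit to it, $\{c_t,c_{t+1}\}$ is the same set of two distinct colors. The visit times cover all residues modulo $\ell-1$. Hence the $c_t$ alternate between two colors and $\ell$ is odd.

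It follows that every block is complete or an odd cycle. For a block $B$, let its *top* be its vertex nearest to $v$, and let $P_B$ be the set of colors initially on its other vertices. Then $B$ cannot be properly colored from $P_B$. Indeed, $|P_B|<|B|$ for a complete block, and we have just shown that $|P_B|=2$ for an odd cycle.

Now slide along the shortest path from $v$ to a vertex $x$. In blocks with top $x$, the other vertices are untouched. In the remaining block containing $x$, if there is one, the path enters at the top and only rearranges the colors of $P_B$. Since $x$ is stuck, $L(x)\subseteq\bigcup_{B\ni x}P_B$.

Take an $L$-coloring of $G$, and assign each vertex $x$ to a block $B\ni x$ such that $P_B$ contains its color. No block is assigned all its vertices. So $n\le\sum_B(|B|-1)=n-1$, a contradiction. This proves the claim.

Let $N_j$ count the partial colorings with $j$ white vertices. From each one with $j\ge1$, slide until the white vertex has an available color, and color it. The result, the starting vertex, the walk and the number of slides determine the original. Therefore $N_j\le2n^4N_{j-1}$, and $\sum_j\lambda^jN_j\le2N_0$. $\square$

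### 5.2 Analyzing the Algorithm.

We build a ladder by adding one vertex at a time, in the spirit of Sinclair and Jerrum [26]. Its levels must have comparable masses. Numerical estimates of those masses could be wrong with positive probability, which would spoil exactness. We therefore define the level weights as probabilities of coins, and never compute them.

**Proof of Theorem 1.** Components can be treated separately, so let $G$ be connected, and put $\lambda=1/(4n^4)$. Order the vertices $v_1,\dots,v_n$. Let $X_i$ be the set of partial colorings of $G[v_1,\dots,v_i]$, let $Z_i$ be its total weight, and put $W_i=|L(v_i)|+\lambda\le N$.

Set $\beta=\lambda/(8(n+1)N)$ and $t=\lceil2n/\beta\rceil$. Let $P$ run the tree chain on the current level for a fixed number of steps, chosen so that (2) is at most $1/(2t)$. This number is polynomial in $N$.

A *trial* at $x\in X_{i-1}$ proposes for $v_i$ each color of $L(v_i)$ with probability $1/W_i$, and white with probability $\lambda/W_i$. It succeeds if the result is a partial coloring. From a stationary $x$, the success probability is $p_i^*=Z_i/(W_iZ_{i-1})$.

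Let $p_i$ be the success probability when $x$ is obtained by applying $P$ to the all-white state. This is a fixed number for which we have a coin. It satisfies $p_i\ge\lambda/N$ and $|p_i/p_i^*-1|\le1/(2n)$. For $x\in X_i$ with $j$ white vertices, define
$$\pi(x)\ \propto\ \frac{\lambda^{j}}{\prod_{a\le i}W_ap_a}.$$
The mass of level $i$ is proportional to $\prod_{a\le i}p_a^*/p_a\in[1/2,2]$. Hence $\pi(X_i)\ge1/(4(n+1))$.

The chain $U$ attempts to move up or down, each with probability $1/2$, and stays put if there is no such level. An upward attempt makes a trial and keeps the result on success. A downward attempt from $X_i$ flips the coin for $p_i$ and deletes $v_i$ on heads. The formula for $\pi$ gives detailed balance, and the flow from $X_i$ to $X_{i-1}$ is $\pi(X_i)p_i/2\ge\beta$.

The level $X_0$ is a single state, so Lemma 3 gives a tame exact sampler for $\pi$. The algorithm calls it until the sample lies in $X_n$ and has no white vertex. That sample is a uniform $L$-coloring. By Lemma 5, each call succeeds with probability at least $1/(8(n+1))$. Lemma 1 completes the proof. $\square$

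## 6 The Second Algorithm for $k$-Colorings

The second algorithm fixes the colors of a small random fraction of the vertices, samples the rest recursively, and repeats. Nested resampling of this kind is used for approximate sampling in [7]. It leaves a small bias. We cancel that bias exactly by a polynomial time correction, which is called so rarely that its expected cost is negligible.

If $k>n^2$, a uniformly random assignment is proper with probability at least $1/2$, and rejection sampling suffices. So assume $k\le n^2$. Put $s=k-\Delta$ and $r=1+1/\delta$, so that $s\ge1$ and $s\ge k/r$. Implied constants in this section depend only on $\delta$.

### 6.1 Marginals and Correlations.

An *instance* is an induced subgraph $H$ of $G$ with lists $L(v)\subseteq\{1,\dots,k\}$ such that $|L(v)|\ge d_H(v)+s$. Write $\mu$ for the uniform distribution on its colorings. A *pin* is a pair $e=(v,c)$ with $c\in L(v)$, identified with the event $\sigma_v=c$. We view a partial coloring as a set of pins. Every partial coloring extends greedily, and conditioning on it gives another instance.

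Define a matrix indexed by pins by
$$\Psi_{ee}=-1,\qquad\Psi_{ef}=\frac{\mu(e\cap f)}{\mu(e)\mu(f)}-1\quad(e\ne f).$$
Matrix norms are Euclidean operator norms.

**Lemma 6** *In every instance, $\|\Psi\|=O(k)$, and every pin $e$ satisfies $\mu(e)=\Theta(1/k)$ and $\sum_f\Psi_{ef}^2=O(k)$.*

**Proof.** At least $s$ colors are always available at a vertex. So a pin has probability at most $1/s$, even given the colors of all other vertices.

For $c\in L(v)$, let $a_c$ be the probability that $c$ is available at $v$ in a uniform coloring of $H-v$. Put $a_c=0$ for other $c$. Let $u_1,u_2,\dots$ be the neighbors of $v$, and let $\mu_i$ be uniform on the colorings of $H-v$ with $c$ removed from the lists of $u_1,\dots,u_{i-1}$. As in [13],
$$\mu(\sigma_v=c)=\frac{a_c}{\sum_ba_b},\qquad\sum_ba_b\ge s,\qquad a_c=\prod_i\big(1-\mu_i(\sigma_{u_i}=c)\big)\quad(c\in L(v)).\tag{3}$$
Each $\mu_i$ comes from an instance in which $u_i$ always has at least $s+1$ available colors. Hence $a_c\ge(1+1/s)^{-\Delta}\ge e^{-r}$, and $\mu(\sigma_v=c)\ge e^{-r}/k$.

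Next apply Theorem 3 to $F(\sigma)=\sum_v\varphi(v,\sigma_v)$, with $\varphi=0$ on white, and let $\lambda\to0$. Pairs containing a white color contribute $O(\lambda)$. For an ordinary pair $\{a,b\}$, only sets $S=\{C\}$ contribute, and Cauchy–Schwarz gives
$$\frac{\hat F(\{C\})^2}{|C|}\le\frac14\sum_{v\in C}\big(\varphi(v,a)-\varphi(v,b)\big)^2.$$
Since $\mu(\sigma_v\in\{a,b\})\le2/s$, we obtain
$$\mathrm{Var}(F)\le\frac1{s^2}\sum_v\sum_{\{a,b\}\subseteq L(v)}\big(\varphi(v,a)-\varphi(v,b)\big)^2\le\frac k{s^2}\|\varphi\|^2.\tag{4}$$
Thus the covariance matrix $\Sigma$ of the pin indicators has norm $O(1/k)$. With $A=\mathrm{diag}(1/\mu(e))$ we have $\Psi=A\Sigma A-A$, so $\|\Psi\|=O(k)$.

Finally let $e=(v,c)$, and let $\varphi$ vanish on the pins at $v$. In $\mathrm{Cov}(\mathbf 1_e,F)$ we may replace $\mathbf 1_e$ by its conditional expectation given the other vertices, which is at most $1/s$. By (4), $|\mathrm{Cov}(\mathbf 1_e,F)|=O(k^{-3/2})\|\varphi\|$. So the sum of $\Sigma_{ef}^2$ over pins $f$ at other vertices is $O(k^{-3})$, and the corresponding sum of $\Psi_{ef}^2$ is $O(k)$. The pins at $v$ add at most $k$. $\square$

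### 6.2 Weakly Interacting Random Sets.

Let $w\ge0$ be a weight on the subsets of a finite set, whose support is closed under taking subsets. Write $Y+e$ for adding an element, and give weight zero to any expression that repeats an element. For $w(Y)>0$ put
$$\rho_e=\frac{w(Y+e)}{w(Y)},\qquad\rho_{ef}=\frac{w(Y+e+f)}{w(Y)},\qquad M_w(Y)_{ef}=\frac{\rho_{ef}-\rho_e\rho_f}{\sqrt{\rho_e\rho_f}}.$$
The matrix is indexed by the elements with $\rho_e>0$. Fix a set $\mathcal I$ of *interior* elements, and let
$$w_t(Y)=\sum_{S\subseteq\mathcal I\setminus Y}t^{|S|}w(Y\cup S).$$

Part 1 of the next lemma is a weighted form of the trickle-down argument (see [2]). Part 2 is the Bochner argument of [6, 18].

**Lemma 7** *Let $\Lambda$ be a positive diagonal matrix. Suppose that $\rho_e\le1$ and $\|\Lambda M_w(Y)\Lambda^{-1}\|\le1/4$ for all $Y$ and $e$.*

1. *We have $\|\Lambda M_{w_1}(Y)\Lambda^{-1}\|\le1/3$ for all $Y$.*
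2. *With $Y\setminus\mathcal I$ fixed, the heat bath chain that resamples the presence of a random interior element has spectral gap at least $3/(8|\mathcal I|)$.*

**Proof.** For part 1, note that all $w_t$ with $t\ge0$ have the same support, and that $\partial_tw_t(Y)=\sum_{u\in\mathcal I}w_t(Y+u)$. Set
$$W_t(Y)_{ef}=w_t(Y+e+f)-\frac{w_t(Y+e)\,w_t(Y+f)}{w_t(Y)}.$$
Differentiating and collecting terms gives
$$\partial_tW_t(Y)_{ef}=\sum_u\Big[W_t(Y+u)_{ef}+\frac{W_t(Y)_{eu}W_t(Y)_{uf}}{w_t(Y+u)}\Big],\tag{5}$$
where $u$ ranges over the interior elements with $w(Y+u)>0$. For vectors $\xi,\zeta$ put
$$q_t(Y)=\frac12\sum_ew_t(Y+e)\big(\xi_e^2\Lambda_e^{-2}+\zeta_e^2\Lambda_e^2\big).$$
Then $\partial_tq_t(Y)=\sum_uq_t(Y+u)$.

The number $b(t)=\max_Y\|\Lambda M_{w_t}(Y)\Lambda^{-1}\|$ is the maximum of $\xi^{\mathsf T}W_t(Y)\zeta/q_t(Y)$ over $Y$ and unit vectors $(\xi,\zeta)$. It is therefore Lipschitz on $[0,1]$. Apply (5) to a maximizing pair. The first terms contribute at most $b\,\partial_tq_t(Y)$. The second terms involve two copies of $\Lambda M_{w_t}(Y)\Lambda^{-1}$ with a coordinate projection between them, so they contribute at most $b^2q_t(Y)$. By the quotient rule, $b'\le b^2$ almost everywhere. Since $b(0)\le1/4$, we get $b(1)\le1/3$.

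For part 2, all sums run over interior elements. Put $\nabla_e\phi(Y)=\phi(Y+e)-\phi(Y)$ and
$$\mathcal A\phi(Y)=\sum_{e\in Y}\nabla_e\phi(Y-e)-\sum_e\rho_e\nabla_e\phi(Y).$$
Then $\langle\psi,\mathcal A\phi\rangle=E\sum_e\rho_e\nabla_e\psi\,\nabla_e\phi$, and
$$\nabla_e\mathcal A\phi(Y)=\nabla_e\phi(Y)+\sum_{f\in Y}\nabla_e\nabla_f\phi(Y-f)-\sum_f\big[(\rho_f\nabla_f\phi)(Y+e)-(\rho_f\nabla_f\phi)(Y)\big].$$
Take $\psi=\mathcal A\phi$, and substitute $Y+f$ for $Y$ in the middle term. This gives
$$\|\mathcal A\phi\|^2=\langle\phi,\mathcal A\phi\rangle+E\sum_{e,f}\rho_{ef}(\nabla_e\nabla_f\phi)^2-E\sum_{e,f}(\rho_{ef}-\rho_e\rho_f)\nabla_e\phi\,\nabla_f\phi .$$
The symmetric matrix $M_w(Y)$ is similar to a matrix of norm at most $1/4$, so its own norm is at most $1/4$. Hence $\|\mathcal A\phi\|^2\ge\frac34\langle\phi,\mathcal A\phi\rangle$. Deletions connect the state space, so $\mathcal A$ has gap at least $3/4$. The Dirichlet form of the heat bath chain replaces $\rho_e$ by $\rho_e/(|\mathcal I|(1+\rho_e))$, which proves part 2. $\square$

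### 6.3 The Observation Chain.

Fix an instance, a partition of its vertices into $B_0$ and $B_1$, and a small rational $\theta>0$. To *observe* a coloring on $B_i$, keep the color of each vertex of $B_i$ independently with probability $\theta/(1+\theta)$, and forget all other colors.

A step of the *observation chain* starts from a partial coloring $x$ on one side, draws a coloring from $\mu(\cdot\mid x)$, and observes it on the other side. Let $z(x)$ be the probability under $\mu$ of agreeing with $x$. The observation of a uniform coloring on $B_0$ has law
$$p(y)=\theta^{|y|}(1+\theta)^{-|B_0|}z(y).$$
Given the observation $y$, the coloring has law $\mu(\cdot\mid y)$. So for even $\ell\ge2$, the kernel $K$ of $\ell$ steps preserves $p$. Put $g(x,y)=K(x,y)/p(y)$.

**Lemma 8** *There are a constant $\theta$ and an even $\ell=O(\ln n)$ such that, for every instance and partition, $1/2\le g(x,y)\le2$ for all $x,y$. Moreover, there is a tame coin for $g(x,y)/(1+g(x,y))$.*

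**Proof.** View a trajectory $Y=(Y_0,\dots,Y_\ell)$ as a set of pins labeled by their times. Its stationary probability is proportional to
$$w(Y)=\theta^{|Y|}\prod_{j=1}^{\ell}z(Y_{j-1}\cup Y_j)\Big/\prod_{j=1}^{\ell-1}z(Y_j).$$
This is positive exactly when each $Y_{j-1}\cup Y_j$ is a partial coloring, and is taken to be zero otherwise. The interior elements are the pins at times $1,\dots,\ell-1$.

*Checking the hypotheses of Lemma 7.* Put $Y_{-1}=Y_{\ell+1}=\emptyset$. If a pin $e$ can be added at time $j$, Lemma 6 gives
$$\rho_e=\theta\,\frac{\mu(e\mid Y_{j-1}\cup Y_j)\,\mu(e\mid Y_j\cup Y_{j+1})}{\mu(e\mid Y_j)}=\Theta(\theta/k).\tag{6}$$
Let $\Psi^-,\Psi^+,\Psi^0$ be the matrices of the three conditioned instances in (6), in that order. Consider $R_{ef}=\rho_{ef}/(\rho_e\rho_f)-1$ with $e$ at time $j$. It vanishes if the two times differ by more than one, and it equals $\Psi^+_{ef}$ if $f$ is at time $j+1$.

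Now let $f$ also be at time $j$. If the pins share a vertex, or give adjacent vertices the same color, then $R_{ef}$ and all three $\Psi$ entries equal $-1$. Otherwise
$$R_{ef}=\frac{(1+\Psi^-_{ef})(1+\Psi^+_{ef})}{1+\Psi^0_{ef}}-1=\Psi^-_{ef}+\Psi^+_{ef}-\Psi^0_{ef}+\frac{(\Psi^-_{ef}-\Psi^0_{ef})(\Psi^+_{ef}-\Psi^0_{ef})}{1+\Psi^0_{ef}}.$$
The denominator is a ratio of two positive marginals, so it is $\Theta(1)$. In both cases, this block of $R$ is a submatrix of $\Psi^-+\Psi^+-\Psi^0$ plus a symmetric remainder. By Lemma 6, the absolute row sums of the remainder are $O(k)$. So every block of $R$ has norm $O(k)$.

By (6), $M_w(Y)$ is block tridiagonal with blocks of norm $O(\theta)$. Take $\Lambda_e=2^{-j}$ at time $j$. Fix $\theta$ so small that $\|\Lambda M_w(Y)\Lambda^{-1}\|\le1/4$ and $\rho_e\le1/(2k)$ always hold.

*Bounding $g$.* For the set consisting of $x$ at time $0$ and $y$ at time $\ell$, the weight $w_1(x,y)$ is proportional to $p(x)p(y)g(x,y)$. Let $x+e$ and $y+f$ be partial colorings.

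Given the endpoints $x$ and $y$, each interior pin is present with probability at most $1/(2k)$. At most $\Delta$ interior pins conflict with $e$. Averaging (6) therefore gives $w_1(x+e,y)/w_1(x,y)=\Omega(1/k)$, and the same holds for $f$. The $(e,f)$ entry in part 1 of Lemma 7 now yields
$$\left|\frac{g(x+e,y+f)\,g(x,y)}{g(x+e,y)\,g(x,y+f)}-1\right|=O(k2^{-\ell}).$$

We have $g(\emptyset,y)=1$, because a step from $\emptyset$ draws a uniform coloring. We have $g(x,\emptyset)=1$, because the chance of observing nothing is the same for every coloring. Adding the pins of $x$ and $y$ one at a time expresses $g(x,y)$ as a product of at most $n^2$ of the ratios above. So some $\ell=O(\ln n)$ gives $1/2\le g\le2$.

*Building the coin.* If $x=\emptyset$, use a fair coin. Otherwise let $x_i$ consist of the first $i$ pins of $x$, for $0\le i\le h=|x|$. Let $X_i$ be the set of trajectories from $x_i$ to $y$, and put
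$$\pi(Y)\propto\frac{w(Y)}{\theta^iz(x_i)}\qquad(Y\in X_i).$$
The mass of $X_i$ is proportional to $g(x_i,y)$, so it is at least $1/(4(h+1))$. Theorem 1 gives a tame sampler for every instance, and hence a tame coin for every conditional marginal. We check the three conditions of Lemma 3.

1. The weight $w$ is symmetric under time reversal, and the event $Y_0=\emptyset$ is independent of $(Y_1,\dots,Y_\ell)$. So level $0$ is sampled by running the observation chain backward from $y$ for $\ell-1$ steps.
2. Let $U$ choose a direction at random and resample between the two states that differ in the relevant pin $e\in x_{i}\setminus x_{i-1}$. The odds in favor of including $e$ are $\mu(e\mid x_{i-1}\cup Y_1):\mu(e\mid x_{i-1})$, and a race implements them. By Lemma 6, a downward attempt succeeds with probability $\Omega(1)$. So every flow is $\Omega(1/n)$.
3. A heat bath update of an interior pin first checks whether the pin can be present. If so, it races the numerator of (6), including $\theta$, against the denominator.By part 2 of Lemma 7, the heat bath chain has inverse polynomial gap. Its spectrum is nonnegative, and by (6) each state has probability at least $\exp(-n^{O(1)})$. So polynomially many updates give the required chain $P$.

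Lemma 3 therefore samples $\pi$ exactly. Sample until the level is $0$ or $h$, and return heads if it is $h$. $\square$

### 6.4 Cancelling the Bias.

Let $\Pi$ be the kernel whose rows all equal $p$, and put $\mathcal E=K-\Pi$. Then $\Pi\mathcal E=\mathcal E\Pi=0$, so $K^j=\Pi+\mathcal E^j$ for $j\ge1$.

**Lemma 9** *For $j\ge1$ put $a=\frac1{11}(12/11)^{j-1}$ and $\epsilon=1/(1+a)$. There is a Markov kernel $K^*$ with*
$$(1-\epsilon)K^j+\epsilon K^*=\Pi$$
*that can be sampled in expected time $j\,n^{O(1)}$.*

**Proof.** Write $g=g(x,y)$ and $u=g/(1+g)\in[1/3,2/3]$. Lemma 2 with numerator $u/4$ and denominator $1-u$ gives a coin for $g/12$. Exchanging $u$ and $1-u$ gives a coin for $1/(12g)$.

Theorem 1 lets us draw $y$ from $p$. Rejection sampling with acceptance probability $\frac g{12}(1-\frac1{12g})$ then implements the kernel $\Pi+\frac{12}{11}\mathcal E$. Acceptance probability $1-\frac g{12}$ implements $\Pi-\frac1{11}\mathcal E$. Both acceptance probabilities are bounded below by a constant. Take
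$$K^*=\Big(\Pi+\tfrac{12}{11}\mathcal E\Big)^{j-1}\Big(\Pi-\tfrac1{11}\mathcal E\Big)=\Pi-a\,\mathcal E^j .$$
The identity follows from $1-\epsilon=\epsilon a$. $\square$

### 6.5 Sparse Instances.

At the bottom of the recursion we use a recursive marginal sampler, in the style of [1, 20]. Lists are stored by their forbidden colors. In all instances that arise, $v$ has at most $d(v)$ of these, where $d$ still denotes degree in $G$.

**Lemma 10** *There are a constant $\zeta>0$ and an exact sampler for instances with the following property. Suppose the vertex set of the instance is random and contains each fixed set $S$ with probability at most $\zeta^{|S|}$. Then the expected time is $O(n+m)$, however the lists depend on the vertex set.*

**Proof.** Using (3), define three procedures by induction on the number of vertices.

- $\mathrm{Free}(v,c)$ is a coin for $a_c$. It shows heads if $c\in L(v)$ and, for every $i$, the call $\mathrm{Hit}(u_i,c)$ on the instance of $\mu_i$ shows tails.
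- $\mathrm{Color}(v)$ draws $c$ uniformly from $\{1,\dots,k\}$ until $\mathrm{Free}(v,c)$ shows heads. This samples the marginal at $v$ with at most $r$ expected calls.
- $\mathrm{Hit}(v,c)$ is a coin for $\mu(\sigma_v=c)$. If $s<6$, it compares $\mathrm{Color}(v)$ with $c$. Otherwise it shows tails at once with probability $1-6/s$. With the remaining probability it applies Lemma 2 to $q=sa_c/(2k)$ and $p=\sum_ba_b/k\ge s/k$.

The last procedure is correct because $(6/s)\,q/(3p)=a_c/\sum_ba_b$. In both of its cases, it makes at most $A/k$ expected calls to Free, for a constant $A\ge1$.

Apart from its subcalls, $\mathrm{Free}(v,c)$ takes $O(d(v)+1)$ time, and its subcalls have $v$ deleted. By induction, its expected total cost is
$$O\Big(\sum_{v=v_0,v_1,\dots,v_i}(A/k)^i\,(d(v_i)+1)\Big),$$
where the sum is over simple paths in the instance.

The sampler applies Color to each vertex in turn and conditions on the result. Sum the bound over $v$, average over the vertex set, and count paths from their last vertex. For $\zeta=1/(2A)$, the total is
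$$O\Big(\sum_u(d(u)+1)\sum_{i\ge0}(A\zeta\Delta/k)^i\Big)=O(n+m).\qquad\square$$

### 6.6 Analyzing the Algorithm.

**Proof of Theorem 2.** Choose $j=O(\ln n)$ so that $\epsilon$ times the expected cost in Lemma 9 is at most $1$. Choose a constant integer $d_0$ with
$$\Big(1-\frac{\theta}{2(1+\theta)}\Big)^{d_0}\le\zeta .$$
These parameters, and $\ell$, are the same in all recursive calls.

The algorithm starts with $G$ at depth $0$. At depth $d_0$ it uses the sampler of Lemma 10. At smaller depths it proceeds as follows.

1. Put each vertex of the instance into $B_0$ or $B_1$ independently and uniformly. Find a greedy coloring, and observe it on $B_0$ to get $x$.
2. With probability $1-\epsilon$, run $j\ell$ steps of the observation chain from $x$ to get $y$, and return a sample from $\mu(\cdot\mid y)$. Obtain each of these $j\ell+1$ conditional samples by a recursive call at the next depth.
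3. Otherwise draw $y$ from $K^*(x,\cdot)$, and return a sample from $\mu(\cdot\mid y)$ obtained by Theorem 1.

Assume inductively that the recursive calls are exact. By Lemma 9, $y$ has law $p$ for every $x$. The output therefore has law $\sum_yp(y)\mu(\cdot\mid y)=\mu$.

There are at most $2(j\ell+1)^{d_0}=(\ln n)^{O(1)}$ calls. Excluding recursion, a call at depth less than $d_0$ has expected cost $O(j\ell(n+m))$. This includes step 3 by the choice of $j$.

Finally, fix a position at depth $d_0$ in the recursion tree. Whether it is reached depends only on the choices between steps 2 and 3. The partitions and the observed vertex sets are drawn independently of those choices and of all colors. So along the path to this position, each remaining vertex is pinned independently with probability $\theta/(2(1+\theta))$ at each depth. The final vertex set satisfies the hypothesis of Lemma 10, and that call has expected cost $O(n+m)$. Summing over all positions gives $E[T]\le C_\delta(n+m)(\ln n)^{C_\delta}$. $\square$
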